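# Limits of Job-Level Fixed-Priority Scheduling for Dynamic Self-Suspending Tasks on One Processor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Günzel, Chen and Chen analyzed EDF-Like (EL) scheduling of self-suspending tasks and placed it between Task-Level Fixed-Priority (TFP) and Job-Level Fixed-Priority (JFP) scheduling. We bound what can be gained by improving their test, their priority points, or the priority rule itself. The setting is a preemptive uniprocessor with sporadic, dynamically self-suspending tasks, where a faster processor does not shorten suspensions.

We prove a lower bound on the speed needed by every online, work-conserving JFP scheduler, valid for arbitrary deadlines. It implies that whatever such a scheduler achieves at speed 1, an efficiently computable TFP order achieves at speed 15. Examples show that 15 cannot be replaced by less than 3 for TFP, or by less than 2 for EL.

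The restriction to online, work-conserving schedulers is essential. For $n$ tasks, a JFP scheduler that knows the release times in advance gains a factor of $\Theta(n)$ over EL in the worst case. In our example, a short notice, or holding new jobs back briefly, already yields this gain.

## I. Introduction

A real-time task issues a stream of jobs, each of which must complete by its deadline. A job that waits for an accelerator or a device leaves the processor and *self-suspends*. Without suspension, the choice of a preemptive uniprocessor scheduler is well understood. Earliest-Deadline-First (EDF) is optimal. Task-Level Fixed-Priority (TFP) scheduling needs up to about 1.443, 1.763 and 2 times its speed for implicit, constrained and arbitrary deadlines, respectively [2]–[4]. The arguments behind these results fail once jobs suspend [5].

We consider the *dynamic* self-suspension model, which bounds only the total suspension time of a job. For TFP scheduling, Chen, Nelissen and Huang [6] gave a unifying response-time analysis. Huang et al. [7] gave a priority assignment that succeeds at speed 2 whenever some TFP order succeeds at speed 1. In contrast, Chen [8] showed that neither TFP nor EDF has a constant speedup factor relative to unrestricted scheduling when suspensions are not sped up.

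In Job-Level Fixed-Priority (JFP) scheduling, each job receives its own priority at its release. EDF-Like (EL) scheduling is the special case in which this priority is the release time plus a constant of the task. Günzel, Chen and Chen [1] gave suspension-aware tests for all EL schedulers and established the chain TFP ⊆ EL ⊆ JFP. Further tests have since appeared for EDF [9], [10] and for EL [11], although one test in [11] has been refuted [12].

These works do not tell us how large the steps of the chain are. A JFP scheduler may consult the whole history, including every job's remaining budgets, so it might need far less speed than any EL scheduler. We show that the gain is bounded if the scheduler is online and work-conserving, and unbounded if either condition is dropped. The closest earlier guarantee, that of [7], compares only with TFP schedulers. We know of no earlier constant bound relative to the best EL or JFP scheduler in this model.

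**Contributions:**

- In Section III, we define the *load* of a task set. It yields a TFP order and a speed at which this order meets all deadlines. After the deadlines are suitably shortened, the test of [1] certifies this.
- In Section IV, we prove that every online, work-conserving JFP scheduler needs at least $1/15$ of that speed, for arbitrary deadlines. This is the main result.
- In Section V, we show that such a scheduler can gain a factor approaching 2 over EL and 3 over TFP, for arbitrary deadlines. For constrained deadlines, the largest gain of EL over TFP lies between 2 and 3.
- In Section VI, we show that the largest gain over EL from knowing the release times lies between $(n-1)/2$ and $4n+7$ for $n\ge2$ tasks. It is at most 15 if no deadline is shorter than its period.

The orders of growth are tight. We do not determine the exact constants.

## II. System Model

We use the model of [1]. A set $\mathbb T$ of $n$ sporadic tasks $\tau_i=(C_i,S_i,D_i,T_i)$ runs on one preemptive processor in continuous time. Releases of $\tau_i$ are at least $T_i$ apart, and a task may remain silent. Each job executes for some amount in $[0,C_i]$, suspends for at most $S_i$ in total, and is due $D_i$ after its release. The interval from release to deadline is its *window*. Deadlines are *constrained* if $D_i\le T_i$ for all $i$.

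The jobs of a task are served in release order, and the oldest unfinished one is *current*. A current job is either *suspended* or *ready*, and an executing job counts as ready. A job may switch between the two states at any time, finitely often. It finishes at the latest when both budgets are used up.

We assume $C_i>0$. We also assume $0\le S_i<\min(D_i,T_i)$, since otherwise no speed suffices. Put

$$U_i=C_i/T_i,\qquad L_i=D_i-S_i,\qquad \sigma_i=1-S_i/T_i .$$

We call $L_i$ the *slack* of $\tau_i$, and we identify tasks with their indices. For $\Gamma\subseteq\mathbb T$ let

$$C(\Gamma)=\sum_{i\in\Gamma}C_i,\qquad U(\Gamma)=\sum_{i\in\Gamma}U_i,\qquad L(\Gamma)=\max_{i\in\Gamma}L_i ,$$

with $L(\emptyset)=0$ and $U=U(\mathbb T)$. At *speed* $s$, every $C_i$ is replaced by $C_i/s$ and nothing else changes.

**Definition 1 (JFP schedulers).** A JFP scheduler keeps a total order on the released jobs. It inserts each job at its release and never reorders two jobs. The processor always executes the highest ready job, so the scheduler is work-conserving. A job *outranks* the jobs below it.

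The scheduler is *online* if each insertion is a function of the task parameters and the history so far. It is *informed* if the insertion may also depend on all future release times. Neither kind knows future execution or suspension behavior.

Every online scheduler is also informed. An EL scheduler has *relative priority points* $\Pi_1,\dots,\Pi_n$. It ranks a job of $\tau_i$ released at $r$ by $r+\Pi_i$, smaller values first, with ties broken by task index. A TFP scheduler uses one fixed order of the tasks.

At any instant, completions and releases come first. The scheduler then ranks the new jobs, and then the current jobs choose their states. Since schedulers are deterministic, we may construct a scenario step by step in reaction to their decisions. Against an informed scheduler, the release times must be fixed beforehand.

Let $s_{\rm TFP}$, $s_{\rm EL}$, $s_{\rm JFP}$ and $s_{\rm INF}$ be the infima of the speeds at which some TFP, EL, online JFP or informed JFP scheduler, respectively, meets all deadlines in all scenarios. Then

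$$U\le s_{\rm INF}\le s_{\rm JFP}\le s_{\rm EL}\le s_{\rm TFP}. \tag{1}$$

The last inequality follows from [1, Prop. 3]: if the TFP order $\tau_1,\dots,\tau_n$ meets all deadlines, then EL with $\Pi_i=D_1+\dots+D_i$ produces the same schedules.

## III. Capabilities of TFP and EL Scheduling

This section provides the positive half of the main result. It combines Audsley's lowest-priority-first assignment [13] with jitter-based interference counting, as in [7], and uses the active intervals of [1].

**Definition 2 (Load).** For $k\in\Gamma\subseteq\mathbb T$ let

$$\lambda_k(\Gamma)=\max\left\{\frac{U(\Gamma)S_k}{T_k-S_k},\ \frac{U(\Gamma)S_k+2C(\Gamma)}{D_k-S_k}\right\}.$$

The *load* of $\mathbb T$ is $\lambda=\max_{\Gamma\ne\emptyset}\min_{k\in\Gamma}\lambda_k(\Gamma)$.

At speed $s$ the load becomes $\lambda/s$.

**Lemma 3.** *With $O(n^2)$ arithmetic operations one can compute $\lambda$ and number the tasks so that $\lambda_k(\Gamma_k)\le\lambda$ for all $k$, where $\Gamma_k=\{1,\dots,k\}$.*

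*Proof.* Start with $\Gamma=\mathbb T$. Repeatedly remove a task that minimizes $\lambda_k(\Gamma)$ and give it the largest unused number. Every minimum encountered is at most $\lambda$.

Now let $\Gamma^*$ attain $\lambda$. When the first task $k$ of $\Gamma^*$ is removed, we have $\Gamma\supseteq\Gamma^*$, so $\lambda_k(\Gamma)\ge\lambda_k(\Gamma^*)\ge\lambda$. Hence the largest minimum encountered equals $\lambda$. ∎

For this numbering, define

$$X_k=\frac{U(\Gamma_k)S_k+2C(\Gamma_k)}{\lambda},\qquad R_k=S_k+X_k\le D_k .$$

**Proposition 4.** *At any speed $s\ge\lambda+2U$, the TFP order $\tau_1,\dots,\tau_n$, with $\tau_1$ highest, finishes every job of $\tau_k$ within $R_k$ of its release.*

*Proof.* We use induction on $k$. For integers $a\ge0$ let

$$F_a=(a+1)\Big(S_k+\frac{C_k}{s}\Big)+\sum_{i<k}\left\lceil\frac{aT_k+R_k+R_i}{T_i}\right\rceil\frac{C_i}{s}.$$

For $i<k$, the inequality $U(\Gamma_i)S_i\le\lambda(T_i-S_i)$ gives $R_i\le T_i+X_k$. Therefore

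$$C_k+\sum_{i<k}\big(C_i+U_i(R_k+R_i)\big)<2C(\Gamma_k)+U(\Gamma_k)S_k+2UX_k\le sX_k .$$

Moreover, $U(\Gamma_k)T_k\le(\lambda+U)(T_k-S_k)$, so $\gamma=T_k-S_k-U(\Gamma_k)T_k/s$ is positive. Using $\lceil y\rceil\le y+1$, we obtain

$$F_a<aT_k+R_k-a\gamma . \tag{2}$$

Consider a job $J$ of $\tau_k$. Take the maximal interval that contains its release and throughout which $\tau_k$ has a current job. Suppose that this interval starts at $t_0$ and that $J$ is the $(a+1)$-th job released in it. Then $J$ is released no earlier than $t_0+aT_k$.

Assume that $J$ is unfinished at $t_1=t_0+aT_k+R_k$. At every instant of $[t_0,t_1)$, one of these $a+1$ jobs executes or is suspended, or a task $\tau_i$ with $i<k$ executes. By induction, the jobs of $\tau_i$ concerned are released in $(t_0-R_i,t_1)$. Thus $t_1-t_0\le F_a$, contradicting (2). ∎

The variable-window test [1, Thm. 26], with window offsets $0$ and the response-time bounds $D_i$, evaluates

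$$(a+1)(C_k+S_k)+\sum_{i\ne k}\max\left(\left\lceil\frac{G^i_k+D_i+aT_k}{T_i}\right\rceil,0\right)C_i-aT_k, \tag{3}$$

where $G_k^i=\min(D_k-C_i,\Pi_k-\Pi_i)$. It accepts if each $k$ has an $a_k$ such that (3) is at most $D_k$ for $0\le a\le a_k$ and at most $T_k$ for $a=a_k$.

**Corollary 5.** *Shorten each deadline to $R_k$ and set $\Pi_k=kH$ for a sufficiently large $H$. Then this test accepts at any speed $s\ge\lambda+2U$.*

*Proof.* By (2), we can choose $a_k$ with $F_{a_k}-a_kT_k\le T_k$. Take $H\ge\max_iR_i+\max_ka_kT_k$. For $a\le a_k$, the terms of (3) with $i>k$ vanish. Hence (3) is at most $F_a-aT_k<R_k$. ∎

## IV. Lower Bound for JFP Scheduling Algorithms

Throughout this section, we fix an informed JFP scheduler that meets all deadlines at speed 1. In particular, $U\le1$. Our goal is to prove $\lambda\le13$ when the scheduler is online.

Section IV-A derives two elementary constraints. Section IV-B shows that the scheduler must sometimes rank many suspended jobs above a single job, whose slack then has to cover all of them. Section IV-C splits a subset of high load into three parts to which these constraints apply. Section IV-D combines the bounds.

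### A. Examination of Slack

**Lemma 6.** *Let $J$ be a current job of $\tau_k$ that has been ready for $x$ time units and has remaining execution budget $c>0$. Let $\Gamma$ be a set of tasks whose current jobs outrank $J$ and have not executed. Then $x+c+C(\Gamma)\le L_k$.*

*Proof.* Continue the scenario without changing any release time. The current jobs of $\Gamma$ stay ready until they have used their full execution budgets. Meanwhile $J$ is ready but cannot execute. Afterwards $J$ uses its remaining suspension budget and executes for $c$. Its response time is at least $x+C(\Gamma)+S_k+c$, and at most $D_k$. ∎

Release one job of every task in a set $\Gamma$ simultaneously, and apply the lemma to the lowest of them. This gives

$$C(\Gamma)\le L(\Gamma)\qquad\text{for all }\Gamma\subseteq\mathbb T. \tag{4}$$

A large deadline makes (4) easy to satisfy, but the task must still keep pace with its releases. Suppose that $\tau_k$ releases jobs from time $0$ with period $T$, and that each suspends for exactly $S_k$. Since deadlines are met, the time in $[0,t)$ during which $\tau_k$ has no suspended job is

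$$(1-S_k/T)\,t+O(1)\qquad(t\to\infty). \tag{5}$$

**Lemma 7.** *Let $A\ne\emptyset$ be a set of tasks with $S_k>0$ and $\sigma_k\le\sigma$. Then $U(A)/(1+U(A))\le2\sigma$.*

*Proof.* Let $u_k=U_k/(1+U(A))$ and $u=\sum_{k\in A}u_k<1$. Divide time into slots of length $\delta<\min_{k\in A}(T_k-S_k)$. Each $\tau_k\in A$ releases jobs at the multiples of $T_k'=\delta\lceil T_k/\delta\rceil$.

A job that is current at the start of a slot is ready until it has executed for $u_k\delta$. At all other times, current jobs are suspended. A job finishes when its total suspension reaches $S_k$.

We first check the execution budgets. All execution in a slot ends within $u\delta$ of its start. A job that is current at $N$ slot starts therefore satisfies $(N-1)(1-u)\delta\le S_k$. It executes for $Nu_k\delta\le U_kS_k+u_k\delta<C_k$ in total.

Now fix a slot, and let $y_k$ be the time in it during which $\tau_k$ has no suspended job. List the tasks that have a current job at its start by decreasing priority, followed by the other tasks of $A$. The latter have $y_k=\delta$. With $\preceq$ denoting the list order, we thus have $y_k\ge\delta\sum_{i\preceq k}u_i$ for all $k$. As in the standard single-machine completion-time inequality [14], it follows that

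$$\sum_{k\in A}u_ky_k\ge\delta u^2/2 .$$

Averaging over slots and using (5) gives $\sum_ku_k(1-S_k/T'_k)\ge u^2/2$. Letting $\delta\to0$ yields $u\sigma\ge u^2/2$. ∎

### B. Drivers and Probes

We use jobs that suspend whenever they would obtain the processor. This behavior is familiar from worst-case arguments for particular schedulers [7], [8]. Here such jobs also save their execution budgets for a later application of Lemma 6.

**Definition 8 (Drivers and probes).** Fix a nonempty set $B$ of tasks. Each $\tau_i\in B$ releases a *driver* job at $0,T_i,2T_i,\dots$, which executes for $C_i$ and never suspends.

A *probe* is a job of a task $\tau_k\notin B$ with $S_k>0$. While current, it is ready exactly when some current driver outranks it. It finishes when its total suspension reaches $S_k$.

Probes never execute. Since a probe of $\tau_k$ meets its deadline, it is ready for at most $L_k$ in total.

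Let $Z(t)$ be the busy time in $[0,t)$ in a scenario of drivers and probes. Then

$$U(B)\,t\le Z(t)\le U(B)\,t+C(B). \tag{6}$$

The upper bound counts released work. For the lower bound, let $t_0\le t$ be the last instant by which all drivers released before it are finished. Then $Z(t_0)\ge U(B)t_0$, the processor is busy on $[t_0,t)$, and $U(B)\le1$.

**Lemma 9 (Averaging).** *Let $0\le\alpha<1$. Let $A$ be disjoint from $B$, with $S_k>0$ and $\sigma_k\le\alpha U(B)$ for all $k\in A$. Then $(1-\alpha)C(A)\le L(B)$.*

*Proof.* Each $\tau_k\in A$ releases probes at $0,T_k,2T_k,\dots$. At a busy instant, every suspended probe outranks the executing driver. By Lemma 6, the budgets $C_k$ of the suspended probes sum to at most $L(B)$.

By (5) and (6), each $\tau_k\in A$ has a suspended probe during at least $(1-\alpha)Z(t)-O(1)$ of the busy time in $[0,t)$. Integrating over the busy time gives

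$$(1-\alpha)C(A)Z(t)-O(1)\le L(B)Z(t).$$

Divide by $Z(t)$ and let $t\to\infty$. ∎

Averaging says nothing about tasks whose periods far exceed their suspension times. The next lemma needs only one job from each such task. It releases these jobs in groups, each at a moment when all earlier groups outrank a driver.

**Lemma 10 (Stacking).** *Let $B\neq\emptyset$ and $E_0,\dots,E_p$ be pairwise disjoint sets of tasks such that*

$$U(B)S_k>C(B)+\sum_{h=0}^{j}L(E_h)\qquad\text{for all }j\text{ and all }k\in E_j . \tag{7}$$

*If the scheduler is online, or if $p=0$, then $C(E_0\cup\dots\cup E_p)\le L(B)$.*

*Proof.* We may assume that all groups are nonempty. Choose $\eta>0$ so that (7) remains true when $p\eta$ is added to its right side.

**The scenario.** Run the drivers. Call an instant a *checkpoint* if some current driver, its *witness*, is outranked by all probes released so far. Time $0$ is a checkpoint.

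We run stages $j=p,p-1,\dots,0$. Stage $j$ starts at a checkpoint with a witness $J$. We wait for a positive time that is smaller than both $\eta$ and the remaining execution time of $J$. At the resulting time $t_j$, each task of $E_j$ releases one probe. The stage ends, and the next one starts, at the first checkpoint at or after $t_j$. The run stops when stage $0$ ends or some probe finishes.

If $p=0$, then $t_0$ can be fixed in advance, so the scenario is also admissible against an informed scheduler.

**Busy time of a stage.** We claim that the busy time from $t_j$ until stage $j$ ends, or the run stops, is at most $L(E_j)$. This is clear if $t_j$ is a checkpoint.

Otherwise, let $Q$ be the lowest probe released so far. The driver $J$ is still current at $t_j$, so it outranks $Q$. All probes of earlier stages outrank $J$, and hence $Q$ belongs to $E_j$. Until the next checkpoint, every current driver outranks some probe and therefore outranks $Q$. So $Q$ is ready at every busy instant, which proves the claim.

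**No probe finishes.** Let $k\in E_j$, and let $t\ge t_j$ be any instant up to and including the end of the run. Between $t_j$ and $t$, only stages $j,\dots,0$ occur. By the claim and (6),

$$U(B)(t-t_j)-C(B)\le Z(t)-Z(t_j)\le\sum_{h\le j}L(E_h)+p\eta .$$

Hence $t-t_j<S_k$. The run is therefore finite, and no probe finishes during it.

Consequently, stage $0$ ends at a checkpoint at which all probes are current and outrank the witness. None of them has executed, so Lemma 6 applied to the witness gives the assertion. ∎

### C. Partition of a Subset with High Load

Let $m\ge13$, and suppose that $\Gamma\neq\emptyset$ satisfies $\lambda_k(\Gamma)>m$ for all $k\in\Gamma$. Write

$$W=C(\Gamma),\qquad V=U(\Gamma)\le1,\qquad x_k=VS_k/W .$$

We partition $\Gamma$ into

$$A=\{k\in\Gamma: VS_k>m(T_k-S_k)\},\quad B=\{k\in\Gamma\setminus A: x_k\le2\},\quad E=\{k\in\Gamma\setminus A: x_k>2\}.$$

Outside $A$, it is the second term of $\lambda_k(\Gamma)$ that exceeds $m$. Thus

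$$L_k<(x_k+2)W/m\qquad\text{for }k\in B\cup E. \tag{8}$$

The next lemma shows that $B$ has little slack but a large share of the utilization. This makes its tasks suitable as drivers.

**Lemma 11.** *We have $U(B)>6V/13$ and $C(B)\le L(B)<4W/m$. Moreover, $\sigma_k<U(B)/6$ for $k\in A$, and $C(A)\le\frac65L(B)$.*

*Proof.* The bounds on $C(B)$ and $L(B)$ follow from (4) and (8).

A task $k\in A$ has $S_k>0$ and $V(1-\sigma_k)>13\sigma_k$, that is, $\sigma_k<V/(13+V)$. Lemma 7 gives $U(A)\le2V/(13-V)\le V/6$, which also holds if $A$ is empty.

A task $k\in E$ has $U_k<C_k/S_k=VC_k/(x_kW)$. By (4) and (8), the set $E'=\{k\in E:x_k\le4\}$ satisfies $C(E')<6W/13$. Hence

$$U(E)\le\frac VW\left(\frac{C(E')}2+\frac{W-C(E')}4\right)<\frac{19}{52}V .$$

It follows that $U(B)>(1-\frac16-\frac{19}{52})V=\frac{73}{156}V>\frac6{13}V$. In particular, $B$ is nonempty.

Finally, $\sigma_k<V/13<U(B)/6$ for $k\in A$. Lemma 9 with $\alpha=1/6$ bounds $C(A)$. ∎

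### D. Speed Bound for Online Schedulers

**Theorem 12 (Main result).** *Every arbitrary-deadline task set satisfies*

$$\max\{U,\lambda/13\}\le s_{\rm JFP}\le s_{\rm EL}\le s_{\rm TFP}\le\lambda+2U\le15\,s_{\rm JFP}.$$

*Proof.* By (1), Proposition 4 and scaling, it suffices to show that $\lambda\le13$ whenever an online JFP scheduler meets all deadlines at speed 1.

Assume $\lambda>13$, and take the partition above with $m=13$. For $j\ge0$ let

$$E_j=\{k\in E:2^{j+1}<x_k\le2^{j+2}\}.$$

For $k\in E_j$, Lemma 11 and (8) give

$$C(B)+\sum_{h\le j}L(E_h)<\frac W{13}\Big(4+\sum_{h\le j}(2^{h+2}+2)\Big)=\frac W{13}\big(2^{j+3}+2j+2\big)\le\frac5{13}\,2^{j+1}W,$$

whereas $U(B)S_k>\frac6{13}x_kW>\frac6{13}\,2^{j+1}W$. So (7) holds, and Lemma 10 yields $C(E)\le L(B)$. Altogether,

$$W=C(A)+C(B)+C(E)\le\Big(\frac65+1+1\Big)L(B)<\frac{64}{65}W,$$

a contradiction. ∎

By Corollary 5, the test of [1], with shortened deadlines and suitable priority points, therefore accepts at speed 15 every task set that some online JFP scheduler can schedule at speed 1. This limits the combined gain from an exact analysis and an optimal online priority rule.

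The theorem concerns fixed job priorities only. Following the pattern of [8], take the tasks $(1,0,2,2)$ and $(M,M^2-2M,M^2,M^2)$ with $M\ge3$. Sharing a unit-speed processor equally among the ready jobs meets all deadlines, but $\lambda\ge(M-2)/4$.

## V. Separation of TFP, EL and JFP Scheduling

We first sharpen the comparison of TFP with EL for constrained deadlines. The release pattern in the upper bound is the usual one that treats suspension as jitter [7].

**Theorem 13.** *Suppose that an EL scheduler meets all deadlines of a constrained-deadline task set at speed 1. Then the TFP order by nondecreasing $\Pi_i-S_i$ meets all deadlines at speed 3. Conversely, for every $n$ there are $n$ tasks with $D_i=T_i$, $s_{\rm EL}\le1$ and $s_{\rm TFP}\ge2-1/n$.*

*Proof.* Number the tasks in the stated order, and fix $k$ and $x\ge0$. Each $\tau_i$ with $i<k$ releases jobs at $-S_i+jT_i$ for $0\le j\le\lfloor(x+S_k)/T_i\rfloor$. Its first job suspends until time $0$. Apart from that, these jobs never suspend, and each executes for $C_i$.

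Release a job $J$ of $\tau_k$ at $x+\varepsilon$, where $\varepsilon>0$. All the other jobs are released by $x+S_k$. They outrank $J$ under EL, because

$$\Pi_i-S_i+jT_i\le\Pi_k+x .$$

Let $J$ suspend whenever no other job is ready, until its suspension budget is spent, and then execute for $C_k$. It finishes last. Between time $0$ and its completion, the processor does all the work and idles for $S_k$. Letting $\varepsilon\to0$, we obtain

$$C_k+\sum_{i<k}\left(\left\lfloor\frac{x+S_k}{T_i}\right\rfloor+1\right)C_i\le x+L_k .$$

Adding the cases $x=0$ and $x=L_k$ gives

$$2C_k+\sum_{i<k}\big(\lfloor D_k/T_i\rfloor+2\big)C_i\le3L_k .$$

Now suppose that a job of $\tau_k$ is the first to miss its deadline under TFP at speed 3. At most $\lceil(D_k+D_i)/T_i\rceil\le\lfloor D_k/T_i\rfloor+2$ jobs of each $\tau_i$, $i<k$, execute in its window. The job is current throughout the window, but ready for less than $L_k$ and suspended for at most $S_k$. This is impossible.

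For the converse, take $n$ tasks $(1,n,2n,2n)$. With all $\Pi_i=0$, a first job to miss its deadline would be delayed by at most one job of each other task. Its response time would be at most $2n$, so $s_{\rm EL}\le1$.

Under TFP, a speed $s\ge1$ is necessary by (4). Let the $n-1$ higher tasks release jobs at $-n$, which suspend until $0$, and further jobs at $n$. A job of the lowest task, released at $0$, waits for the first batch and then suspends until $n$. Lemma 6 gives $(2n-1)/s\le n$. ∎

Without suspension, $s_{\rm EL}=s_{\rm JFP}$, since EDF is optimal. With suspension, three tasks separate the two.

**Theorem 14.** *For every $\varepsilon\in(0,1]$ there are three arbitrary-deadline tasks with $s_{\rm JFP}\le1$, $s_{\rm EL}\ge2/(1+\varepsilon)$ and $s_{\rm TFP}\ge3/(1+\varepsilon)$.*

*Proof.* Let $M=100/\varepsilon$ and

$$\tau_1=(\varepsilon,\,3,\,4+\varepsilon,\,4+\varepsilon),\quad \tau_2=(1,\,M-3,\,M^2+M,\,M),\quad \tau_3=(1,\,M^2-2,\,M^2+M,\,M^3).$$

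**JFP.** Call the jobs of $\tau_2$ and $\tau_3$ *long*. Insert each long job at the bottom of the order, and call the highest unfinished long job the *head*. Insert each job of $\tau_1$ directly below the head, or at the bottom if there is no head.

A job of $\tau_1$ is delayed by at most one long job, so it meets its deadline. Once a long job is the head, it is delayed by at most one job of $\tau_1$. It therefore remains the head for at most $S_k+2$.

The long jobs thus form a first-in-first-out queue with service times at most $M-1$ and $M^2$. Its utilization is at most $(M-1)/M+M^2/M^3=1$. The service requested up to $x$ time units into a busy period of this queue is at most $x+(M-1)+M^2$. Every long job therefore has response time less than $M^2+M$.

**EL.** Suppose that EL meets all deadlines at a speed $s\le3$. Use $\tau_1$ for the drivers. Its utilization at this speed is $u\ge\varepsilon/15$.

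If $\Pi_3-\Pi_1>S_3-5$, then a probe of $\tau_3$ released at $0$ is outranked by all drivers released up to $S_3-5$. By (6), it is ready for at least $u(M^2-7)>M+2=L_3$, which is impossible. So $\Pi_3-\Pi_1\le S_3-5$.

Next run the drivers together with periodic probes of $\tau_2$. Since $\sigma_2=3/M<u$, (5) and (6) give an instant $t\ge S_3$ at which a driver $J$ executes while a probe is suspended. That probe outranks $J$.

Add a job of $\tau_3$ that is released at $t-S_3$ and suspends until $t$. This changes neither the other jobs' priorities nor the schedule before $t$. Since $J$ was released after $t-5$, the added job also outranks $J$. Lemma 6 gives $2/s\le L_1=1+\varepsilon$.

**TFP.** Suppose that a TFP order succeeds at a speed $s\le3$. By (1) and the EL bound, $s\ge1$. The two probe scenarios above show that $\tau_3$ and $\tau_2$ must both be above $\tau_1$.

Release a job of $\tau_2$ at $3-M$ and suspend it until $0$. Release jobs of $\tau_2$ and $\tau_3$ at time $3$. A job of $\tau_1$ released at $0$ waits for $1/s$ and then suspends until $3$. Lemma 6 gives $3/s\le1+\varepsilon$. ∎

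## VI. Advance Notice of Releases

Only Lemma 10 chooses release times in reaction to the scheduler. The following example shows that this cannot be avoided.

**Theorem 15.** *For every $n\ge2$ there are $n$ constrained-deadline tasks, with shortest relative deadline 2, such that $s_{\rm INF}\le1$ and $s_{\rm JFP}\ge(n-1)/2$. The informed scheduler needs to know releases only 2 time units ahead. Speed 1 also suffices for an online scheduler with fixed job priorities that may hold back each new job for 2 time units.*

*Proof.* Let $M=4n+1$ and

$$\tau_0=(1,0,2,2),\qquad\tau_k=\big(1,\ (M-3)M^{k-1},\ M^k,\ M^n\big)\quad(1\le k<n).$$

Then $L_k=3M^{k-1}$ for $k\ge1$.

**Online schedulers.** Suppose that an online JFP scheduler succeeds at a speed $s<(n-1)/2$. Apply Lemma 10 to the scaled task set, with $B=\{\tau_0\}$ and $E_j=\{\tau_{j+1}\}$. Multiplied by $2s$, condition (7) reads $S_k>2+2s\sum_{i=1}^kL_i$. It holds because

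$$2+2s\sum_{i=1}^kL_i<2+4(n-1)M^{k-1}\le(M-3)M^{k-1}.$$

The lemma gives $(n-1)/s\le2$, a contradiction.

**Informed scheduler.** Rank jobs by *level*, smaller levels first and ties by release time. Jobs of $\tau_k$, $k\ge1$, have level $k$. A job of $\tau_0$ has level $k+\frac12$, where $k\ge1$ is the least index such that its window meets a window of $\tau_k$. If there is no such index, its level is $n$. This rule looks 2 time units ahead.

Consider a first deadline miss. Until then, every job executes only inside its window. A job of $\tau_0$ is delayed by at most one job, so it is not the one that misses.

For a job of $\tau_k$, $k\ge1$, each $\tau_i$ with $1\le i<k$ has at most one window within distance 2 of this job's window, because $M^n>M^k+M^i+4$. That window of $\tau_i$ meets at most $M^i/2+2$ windows of $\tau_0$. Only the jobs with these windows can delay the job of $\tau_k$. Including its own execution, it is ready for at most

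$$1+\sum_{i=1}^{k-1}\big(M^i/2+3\big)\le\sum_{i=0}^{k-1}M^i\le L_k-2 . \tag{9}$$

So it does not miss its deadline either.

**Holding back.** Do not execute a job of $\tau_k$, $k\ge1$, during the first 2 units of its window. Compute the level of a job of $\tau_0$ only from the windows that contain its release. Jobs released later cannot execute before its deadline, so it is still delayed by at most one job. For the other tasks, the bound (9) grows by at most 2. ∎

The example is optimal up to a constant factor. Let $\Delta$ be the ratio of the largest to the smallest positive $S_i$, with $\Delta=1$ if no task suspends.

**Theorem 16.** *Every arbitrary-deadline set of $n\ge2$ tasks satisfies:*

1. *$s_{\rm TFP}\le(4n+7)\,s_{\rm INF}$;*
2. *$s_{\rm TFP}=O(\log\Delta/\log\log\Delta)\cdot s_{\rm INF}$ as $\Delta\to\infty$;*
3. *$s_{\rm TFP}\le15\,s_{\rm INF}$ if $D_i\ge T_i$ for all $i$.*

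*Proof.* Suppose that an informed scheduler succeeds at speed 1. By Proposition 4 we have $s_{\rm TFP}\le\lambda+2$, so it suffices to bound $\lambda$. Let $13\le m<\lambda$, and take the partition of Section IV-C.

Put $\rho=m/5$ and $E_j=\{k\in E:2\rho^j<x_k\le2\rho^{j+1}\}$ for $j\ge0$. For $k\in E_j$, Lemma 11 and (8) give

$$C(B)+L(E_j)<\frac{6+2\rho^{j+1}}mW\le\Big(\frac6{13}+\frac25\Big)\rho^jW<\frac{12}{13}\rho^jW<U(B)S_k .$$

Lemma 10, applied to one group at a time, yields $C(E_j)\le L(B)$. If $g$ groups are nonempty, then $W<(\frac{11}5+g)\,4W/m$, and hence $m<4g+9$.

Since $B\ne\emptyset$, we have $g\le n-1$. The choice $m=4n+5$ is therefore impossible. So $\lambda\le4n+5$, which proves 1).

We also have $g\le2+\log\Delta/\log\rho$. This gives $(m-17)\log(m/5)<4\log\Delta$ for every $m\in[13,\lambda)$, which proves 2).

For 3), assume $\lambda>13$ and take $m=13$. A task $k\in E$ has $T_k-S_k\le L_k$. By (8) and $x_k>2$,

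$$\sigma_k\le L_k/S_k<2V/13<U(B)/3 .$$

Lemma 9 applied to $A\cup E$ gives $C(A\cup E)\le\frac32L(B)$. Then $W\le\frac52L(B)<\frac{10}{13}W$, a contradiction. ∎

In Theorem 15 we have $\Delta=(4n+1)^{n-2}$, so $n=\Theta(\log\Delta/\log\log\Delta)$. Bounds 1) and 2) therefore both have the correct order. By (1), the same holds with $s_{\rm EL}$ or $s_{\rm JFP}$ in place of $s_{\rm TFP}$.

## VII. Conclusion

For sporadic tasks with dynamic self-suspension on one processor, the speeds needed by TFP, EL and online work-conserving JFP scheduling differ by at most a factor of 15. The test of [1], with suitably shortened deadlines and suitable priority points, already attains this guarantee. A larger gain requires changing the priorities of released jobs, holding jobs back, or knowing something about the future. Our examples show that each of these can give an unbounded gain.

The exact constants remain open. The largest gain of online JFP lies in $[2,15]$ over EL and in $[3,15]$ over TFP. Our lower-bound scenarios let a job suspend many times, so they do not settle the corresponding questions for the segmented model.
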